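\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,square]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Posterior Contraction for the Phylogenetic Indian Buffet Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Indian buffet process (IBP) and its phylogenetic version (pIBP) are priors on binary matrices with an unspecified number of columns. Chen, Gao and Zhao found rates at which their posteriors concentrate in a Gaussian binary factor model. We give a short proof of these rates that uses no tests. Along any direction, the variance under a posterior draw divided by the variance that generated the data is a ratio of two chi-squared variables. Together with a Poisson computation of the prior mass, this yields both of their contraction theorems with the original hypotheses and tail bounds. The same proof gives entrywise control and a better dependence on the number of factors.
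\smallskip

\textbf{Bayesian Nonparametrics, Indian Buffet Process, Pivotal Quantity, Posterior Contraction.}
\end{abstract}

\section{Introduction}

Latent feature models explain the similarity of individuals through binary attributes that they share. The Indian buffet process (IBP) \citep{griffiths05} lets the data decide how many attributes there are. The phylogenetic Indian buffet process (pIBP) \citep{miller08} also places the individuals on a tree, so that close relatives tend to share attributes. Does the posterior under such a prior find the structure that generated the data? Chen, Gao and Zhao \cite{cgz} showed that it does. Their main result has two parts: a contraction rate valid for both priors (their Theorem 4.3), and a faster one for pIBP when the tree fits the truth (their Theorem 4.4).

Their proof combines tests with a lower bound on the prior mass. The prior allows arbitrarily large covariance matrices, so they cut the alternative into infinitely many shells and build a test for each. The errors of these tests are controlled by two matrix deviation bounds, derived from a Bernstein inequality for products of Gaussian variables. The prior mass is estimated by confining the stick-breaking weights, bounding four separate factors, and optimizing over an auxiliary parameter.

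In this paper, we prove both theorems without these steps. The testing argument is replaced by one observation about a ratio of chi-squared variables. The ratio has no scale, so large covariance matrices need no separate treatment. The prior mass is reduced to one beta integral per column by a product formula of Li et al.\ \cite{li19}, which we derive in a few lines. The only outside tools are the chi-squared tail bound and the marking theorem for Poisson processes.

Sections \ref{sec:model} and \ref{sec:prior} describe the model and the priors, and Section \ref{sec:main} states the results. Section \ref{sec:disc} discusses earlier work and the scope of the theorems. The whole proof is in Appendix \ref{sec:proofs}. Appendix \ref{sec:example} verifies a counterexample that the proof does not use.

\section{Problem Setting}\label{sec:model}

\subsection{Notation}

For a matrix $A=(a_{ij})$, we write $\|A\|_F$ for the Frobenius norm and $\|A\|_\infty=\max_{i,j}|a_{ij}|$. The Euclidean norm of a vector is $\|v\|$, the standard basis of $\mathbb{R}^n$ is $e_1,\ldots,e_n$, and $\one_S$ is the indicator vector of a set $S$. The relation $a\lesssim b$ means that $a/b$ is bounded.

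\subsection{Binary Factor Model}

We observe the $n\times p$ matrix $X=ZA+E$, where $n\geq2$. Here $Z$ is a binary matrix with $n$ rows, and all entries of $A$ and $E$ are independent standard normal variables. Unit variances are also the setting of Theorems 4.3 and 4.4 of \cite{cgz}. Given $Z$, the columns of $X$ are independent with law
\begin{equation}\label{eq:model}
N(0,\Sigma),\qquad \Sigma=ZZ^{\T}+I.
\end{equation}
The target of inference is the feature similarity matrix $ZZ^{\T}$. We use $P_Z$ and $E_Z$ for probability and expectation under (\ref{eq:model}). The true matrix $Z_0$ has $K_0\geq1$ nonzero columns, and $\Sigma_0=Z_0Z_0^{\T}+I$.

\section{Indian Buffet Priors on a Tree}\label{sec:prior}

Let the $n$ individuals be the leaves of a rooted tree in which every path from the root to a leaf has length $1$. For $u\in(0,1)$, switch on the edges independently, an edge of length $t$ with probability $1-(1-u)^t$. Give a leaf the value $1$ if some edge on its path from the root is on, and $0$ otherwise. Call the resulting law on $\{0,1\}^n$ the column law $Q_u$. Under $Q_u$, each coordinate equals $1$ with probability $u$.

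The prior $\Pi$ of \cite{cgz} is the following mixture of stick-breaking constructions \citep{teh07,miller08}:
\[
\alpha\sim\mathrm{Gamma}(1,1),\qquad v_1,v_2,\ldots\mid\alpha\ \overset{\mathrm{iid}}{\sim}\ \mathrm{Beta}(\alpha,1),\qquad p_k=v_1\cdots v_k.
\]
Given these variables, the columns of $Z$ are independent and the $k$th has law $Q_{p_k}$. Zero columns are discarded and the order of the others is ignored. This is the mixture of pIBP. When every leaf is joined directly to the root, it is the mixture of IBP.

\section{Posterior Contraction Rates}\label{sec:main}

\subsection{A Pivotal Method for Priors with an Atom}

Contraction is usually proved by the testing method of \cite{schwartz65} and \cite{ghosal00}. Theorem 4.1 of \cite{cgz} adapts that method to priors that give positive mass to the truth. For a Gaussian covariance matrix, this mass alone determines a bound.

\begin{thm}\label{thm:general}
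Let the $p$ columns of $X$ be independent $N(0,\Sigma)$ vectors. Let $\Pi$ be any prior on positive definite $n\times n$ matrices with $\pi_0=\Pi(\Sigma=\Sigma_0)>0$. For $0<\delta\leq1$,
\[
E_{\Sigma_0}\Big[\Pi\Big(\|\Sigma-\Sigma_0\|_\infty>\delta\|\Sigma_0\|_\infty\,\Big|\,X\Big)\Big]\leq\frac{4n^2}{\pi_0}\,e^{-p\delta^2/72}.
\]
\end{thm}

\subsection{The Two-Group Tree}\label{sec:tree}

We use the tree studied in \cite{cgz}. The individuals form two groups $S_1$ and $S_2$ of size $n/2$. Each group has a node joined to the root by an edge of length $\eta$, and joined to each of its members by an edge of length $1-\eta$. The number $\eta\in[0,1)$ is fixed, and $\eta=0$ gives IBP.

For $\eta>0$, a column of $Z_0$ is \emph{group-specific} if it equals $\one_{S_1}$ or $\one_{S_2}$, and $K_0^*$ is the number of other columns. For $\eta=0$, put $K_0^*=K_0$. This is the decomposition used in the proof of Theorem 4.2 of \cite{cgz}, where a factor unique to a group is produced by switching on the group's node. Section \ref{sec:loose} settles what happens under a looser reading of ``unique to a group.''

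\subsection{Mass of the Truth}

In the logarithm of the prior mass, an arbitrary column costs at most order $n$, and a group-specific column at most order $\log n$.

\begin{thm}\label{thm:prior}
For the two-group tree, $\pi_0=\Pi(ZZ^{\T}=Z_0Z_0^{\T})$ satisfies
\[
\pi_0\geq(n+1)^{-K_0-1}\Big(\frac{1-\eta}{4}\Big)^{nK_0^*}\Big(\frac{\eta}{n}\Big)^{K_0-K_0^*},
\]
where $0^0=1$. In particular, for a constant $C_\eta$ depending only on $\eta$,
\[
\log(4n^2/\pi_0)\leq L_0:=C_\eta\,(nK_0^*+K_0\log n).
\]
\end{thm}

\subsection{Rates for IBP and pIBP}

Theorems \ref{thm:general} and \ref{thm:prior} give a single finite-sample inequality.

\begin{corollary}\label{cor:master}
If $L_0\leq L\leq p/144$, then
\[
E_{Z_0}\bigg[\Pi\bigg(\|ZZ^{\T}-Z_0Z_0^{\T}\|_\infty^2\leq\frac{576K_0^2L}{p}\,\bigg|\,X\bigg)\bigg]\geq1-e^{-L}.
\]
\end{corollary}

Two choices of $L$ give the main theorems of \cite{cgz}, which carry the same numbers there. As usual, a conclusion under an $o(1)$ hypothesis holds once the quantity in question is small enough.

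\begin{thm}\label{thm:ibp}
Let $\eta\in[0,1)$ and $nK_0^2/p=o(1)$. There are constants $M,C'>0$ such that
\[
E_{Z_0}\bigg[\Pi\bigg(\|ZZ^{\T}-Z_0Z_0^{\T}\|_F^2\leq M\frac{K_0^4n^3}{p}\,\bigg|\,X\bigg)\bigg]\geq1-\exp\big(-C'nK_0^2\big).
\]
\end{thm}

\begin{thm}\label{thm:pibp}
Let $\eta,\beta\in(0,1)$. Suppose that $K_0^*\lesssim K_0^{1-\beta}$, $K_0^{2\beta}\lesssim n$ and $nK_0^{2(1-\beta)}/p=o(1)$. There are constants $M,C'>0$ such that
\[
E_{Z_0}\bigg[\Pi\bigg(\|ZZ^{\T}-Z_0Z_0^{\T}\|_F^2\leq M\frac{K_0^{4-2\beta}n^3}{p}\,\bigg|\,X\bigg)\bigg]\geq1-\exp\big(-C'nK_0^{2(1-\beta)}\big).
\]
\end{thm}

The proof also allows the smaller values $L=C'nK_0$ and $L=C'nK_0^{1-\beta}$. These improve the two rates to $K_0^3n^3/p$ and $K_0^{3-\beta}n^3/p$, with tail $e^{-L}$. Moreover, $ZZ^{\T}$ has integer entries, so Corollary \ref{cor:master} gives exact recovery of $Z_0Z_0^{\T}$ once $p>576K_0^2L$.

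\section{Discussion}\label{sec:disc}

\subsection{Related Work}

The closest work after \cite{cgz} is that of Li et al.\ \cite{li19}. They compute the probability mass function of pIBP as a limit of finite models, and prove contraction in spectral norm when the true columns are sparse. The identity in (\ref{eq:pmf}) below is their formula. We read it off from the Poisson description of the weights, which is familiar for IBP \citep{teh07,thibaux07}. The formula shortens the prior mass half of the argument in \cite{cgz}. Theorem \ref{thm:general} removes the testing half.

The ingredients of Theorem \ref{thm:general} have their own history. Johnson \cite{johnson07} used, for model checking, the fact that a pivot keeps its law when evaluated at a posterior draw. Proving consistency under the joint law of parameter and data goes back to Doob \cite{doob49}, and Jalal et al.\ \cite{jalal21} compare a posterior draw with the generating parameter in compressed sensing. Passing to a frequentist bound at the price of an inverse prior mass appears, with tests, in \cite[Theorem 4.1]{cgz} and \cite[Lemma 2.2]{kleijn17}. Our contribution is to combine these ideas through a variance ratio in which the data cancel.

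\subsection{The Meaning of Group Structure}\label{sec:loose}

The verbal description in \cite{cgz} could also be read as calling a column group-specific whenever its support is \emph{contained} in $S_1$ or in $S_2$. For $\beta\leq1/2$, our proof covers this reading too. Indeed, $L_0\lesssim nK_0\leq nK_0^{2(1-\beta)}$ for every $Z_0$, so Theorem \ref{thm:pibp} then needs no group structure and holds even for IBP. For $\beta>1/2$, this reading makes the statement false.

\begin{prop}\label{prop:example}
Fix $\eta\in(0,1)$. Let $K_0\to\infty$, $n=4K_0^2$ and $p=o(nK_0)$. Let every column of $Z_0$ equal $\one_R$, where $R\subset S_1$ and $|R|=n/4$. Then
\[
E_{Z_0}\Big[\Pi\Big(\|ZZ^{\T}-Z_0Z_0^{\T}\|_F\leq nK_0/16\,\Big|\,X\Big)\Big]\to0.
\]
\end{prop}

When $\beta>1/2$, we can choose $p$ here so that also $nK_0^{2(1-\beta)}=o(p)$. The looser reading would give $K_0^*=0$, and would promise a squared error of $o(n^2K_0^2)$, contrary to the proposition. Thus the definition in Section \ref{sec:tree} cannot be relaxed in this way.

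\subsection{Scope}

The proof of Theorem \ref{thm:ibp} uses only the edges that end at leaves. It therefore applies to every tree in which those edges have lengths bounded away from zero. We do not treat the two secondary extensions in \cite{cgz}, to unknown variances and to approximate group structure.

\begin{thebibliography}{99}

\bibitem{cgz}
M.~Chen, C.~Gao and H.~Zhao. Posterior contraction rates of the phylogenetic Indian buffet processes. \emph{Bayesian Analysis}, 11(2):477--497, 2016. arXiv:1307.8229. Theorem numbers refer to the arXiv version.

\bibitem{doob49}
J.~L. Doob. Application of the theory of martingales. In \emph{Le Calcul des Probabilit\'es et ses Applications}, pages 23--27. CNRS, 1949.

\bibitem{ghosal00}
S.~Ghosal, J.~K. Ghosh and A.~W. van der Vaart. Convergence rates of posterior distributions. \emph{Annals of Statistics}, 28(2):500--531, 2000.

\bibitem{griffiths05}
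T.~L. Griffiths and Z.~Ghahramani. Infinite latent feature models and the Indian buffet process. In \emph{Advances in Neural Information Processing Systems 18}, 2005.

\bibitem{jalal21}
A.~Jalal, S.~Karmalkar, A.~G. Dimakis and E.~Price. Instance-optimal compressed sensing via posterior sampling. In \emph{International Conference on Machine Learning}, 2021. arXiv:2106.11438.

\bibitem{johnson07}
V.~E. Johnson. Bayesian model assessment using pivotal quantities. \emph{Bayesian Analysis}, 2(4):719--733, 2007.

\bibitem{kingman93}
J.~F.~C. Kingman. \emph{Poisson Processes}. Oxford University Press, 1993.

\bibitem{kleijn17}
B.~J.~K. Kleijn. On the frequentist validity of Bayesian limits. arXiv:1611.08444, 2017.

\bibitem{li19}
T.~Li, T.~Zhou, K.-W. Tsui, L.~Wei and Y.~Ji. Posterior contraction rate of sparse latent feature models with application to proteomics. arXiv:1909.09261, 2019.

\bibitem{miller08}
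K.~T. Miller, T.~L. Griffiths and M.~I. Jordan. The phylogenetic Indian buffet process: a non-exchangeable nonparametric prior for latent features. In \emph{Uncertainty in Artificial Intelligence}, pages 403--410, 2008.

\bibitem{schwartz65}
L.~Schwartz. On Bayes procedures. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 4:10--26, 1965.

\bibitem{teh07}
Y.~W. Teh, D.~G\"or\"ur and Z.~Ghahramani. Stick-breaking construction for the Indian buffet process. In \emph{Artificial Intelligence and Statistics}, 2007.

\bibitem{thibaux07}
R.~Thibaux and M.~I. Jordan. Hierarchical beta processes and the Indian buffet process. In \emph{Artificial Intelligence and Statistics}, 2007.

\end{thebibliography}

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Two Standard Facts}

The first is the chi-squared tail bound
\begin{equation}\label{eq:chi}
\mathbb{P}\big(|\chi^2_p/p-1|>s\big)\leq2e^{-ps^2/8},\qquad 0<s<1.
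\end{equation}
Indeed, Chernoff's method bounds the two tails by $\exp\{-p(x-\log(1+x))/2\}$ at $x=\pm s$, and $x-\log(1+x)\geq x^2/4$ for $|x|<1$.

The second is the marking theorem \citep[Section 5.2]{kingman93}. If each point $u$ of a Poisson process with intensity $\mu$ independently receives a mark $z$ with law $Q_u$, then the pairs $(u,z)$ form a Poisson process with intensity $\mu(du)Q_u(dz)$.

\subsection{Proofs of Theorems \ref{thm:general} and \ref{thm:prior}}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Draw $\Sigma$ from $\Pi$, then $X$ given $\Sigma$, and then $\Sigma'$ from $\Pi(\cdot\mid X)$, independently of $\Sigma$ given $X$. By the definition of the posterior, $(\Sigma',X)$ has the same law as $(\Sigma,X)$. So for a fixed vector $v\neq0$, both
\[
W=\frac{\|X^{\T}v\|^2}{p\,v^{\T}\Sigma v}\qquad\mbox{and}\qquad W'=\frac{\|X^{\T}v\|^2}{p\,v^{\T}\Sigma'v}
\]
have the law of $\chi^2_p/p$. If both lie within $\delta/3$ of $1$, then $W/W'=v^{\T}\Sigma'v/v^{\T}\Sigma v$ lies within $\delta$ of $1$. By (\ref{eq:chi}) and a union bound, the inequality
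\begin{equation}\label{eq:direction}
|v^{\T}(\Sigma'-\Sigma)v|\leq\delta\,v^{\T}\Sigma v
\end{equation}
fails with probability at most $4e^{-p\delta^2/72}$. If it holds for the $n^2$ nonzero vectors $v_\pm=e_i\pm e_j$ with $i\leq j$, then
\[
4|\Sigma'_{ij}-\Sigma_{ij}|=\big|v_+^{\T}(\Sigma'-\Sigma)v_+-v_-^{\T}(\Sigma'-\Sigma)v_-\big|\leq2\delta(\Sigma_{ii}+\Sigma_{jj})
\]
for all $i\leq j$. Hence
\[
\mathbb{P}\big(\|\Sigma'-\Sigma\|_\infty>\delta\|\Sigma\|_\infty\big)\leq4n^2e^{-p\delta^2/72}.
\]
The expectation in the theorem is the conditional probability of this event given $\Sigma=\Sigma_0$. Conditioning increases a probability by a factor of at most $1/\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prior}]
Given $\alpha$, the variables $-\log v_k$ are independent exponentials of rate $\alpha$. Thus $\{p_k\}$ is a Poisson process on $(0,1)$ with intensity $\alpha\,du/u$. By the marking theorem, the numbers of columns of $Z$ equal to the various $z\neq0$ are independent Poisson variables with means $\alpha\lambda_z$, where
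\[
\lambda_z=\int_0^1Q_u(z)\,\frac{du}{u}.
\]
A column drawn from $Q_u$ is nonzero with probability at most $nu$, so $\Lambda=\sum_{z\neq0}\lambda_z\leq n$. Let $z$ occur $k_z$ times in $Z_0$. Matching all these counts and integrating over $\alpha$ gives
\begin{equation}\label{eq:pmf}
\begin{split}
\pi_0&\geq\int_0^\infty e^{-\alpha(1+\Lambda)}\prod_{z\neq0}\frac{(\alpha\lambda_z)^{k_z}}{k_z!}\,d\alpha\\
&=\frac{K_0!}{(1+\Lambda)^{K_0+1}}\prod_{z\neq0}\frac{\lambda_z^{k_z}}{k_z!}
\ \geq\ (n+1)^{-K_0-1}\prod_{z\neq0}\lambda_z^{k_z}.
\end{split}
\end{equation}

Suppose the ones of $z$ are exactly the leaves below some $m$ edges, each of length at least $t$ and none below another. The column equals $z$ if these edges are on and all edges on the paths from the root to the zeros of $z$ are off. Those paths avoid the $m$ edges and have total length at most $n-m$. Since $1-(1-u)^t\geq tu$,
\[
\lambda_z\geq\int_0^1(tu)^m(1-u)^{n-m}\,\frac{du}{u}=\frac{t^m}{m\binom{n}{m}}.
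\]
For any $z\neq0$, use the edges that end at its ones. Then $t=1-\eta$ and $m\binom nm\leq4^n$, so $\lambda_z\geq((1-\eta)/4)^n$. For a group-specific $z$, use the single edge above the group, which gives $\lambda_z\geq\eta/n$. Substitution in (\ref{eq:pmf}) proves the first assertion. Taking logarithms proves the second, since $n\geq2$ and $K_0\geq1$.
\end{proof}

\subsection{Proofs of Corollary \ref{cor:master} and Theorems \ref{thm:ibp}--\ref{thm:pibp}}

\begin{proof}[Proof of Corollary \ref{cor:master}]
Apply Theorem \ref{thm:general} to the induced prior on $\Sigma=ZZ^{\T}+I$, with $\delta=12\sqrt{L/p}\leq1$. We have $\|\Sigma_0\|_\infty\leq K_0+1\leq2K_0$. By Theorem \ref{thm:prior}, the failure probability is at most $e^{L_0-2L}\leq e^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ibp} and \ref{thm:pibp}]
Since $\|\cdot\|_F\leq n\|\cdot\|_\infty$, Corollary \ref{cor:master} bounds the squared Frobenius error by $576n^2K_0^2L/p$.

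We always have $L_0\lesssim nK_0$. For Theorem \ref{thm:ibp}, take $L=C'nK_0^2$.

In Theorem \ref{thm:pibp}, the hypothesis $K_0^\beta\lesssim\sqrt n$ gives $K_0\log n\lesssim K_0^{1-\beta}\sqrt n\log n\leq nK_0^{1-\beta}$. Hence $L_0\lesssim nK_0^{1-\beta}$, and we take $L=C'nK_0^{2(1-\beta)}$.

In each case $L\geq L_0$ for a large enough constant $C'$, and $L=o(p)$ by assumption. Both theorems follow with $M=576C'$.
\end{proof}

\section{Verification of the Counterexample}\label{sec:example}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $B$ be the event in the proposition. We first bound its prior mass. Put $w=\one_R-\one_{S_1\setminus R}$ and $g(z)=(w^{\T}z)^2/n$, and let $G=w^{\T}ZZ^{\T}w/n$ be the sum of $g$ over the columns of $Z$. Since $w^{\T}Z_0Z_0^{\T}w=K_0n^2/16$ and $\|w\|^2=n/2$, we have $G\geq nK_0/32$ on $B$.

Let $z\sim Q_u$. If the edge above $S_1$ is on, then $w^{\T}z=0$. Otherwise $w^{\T}z$ is a sum of $n/2$ independent terms, each confined to an interval of length $1$. This sum has mean zero and variance at most $nu/2$. The inequalities of Chebyshev and Hoeffding give
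\[
Q_u(g>s)\leq\min\Big\{\frac{u}{2s},\,2e^{-4s}\Big\}\leq\sqrt{u/s}\;e^{-2s}.
\]
Consequently,
\[
a:=\sum_{z\neq0}\lambda_z\big(e^{g(z)/8}-1\big)\leq\int_0^1\!\!\int_0^\infty\frac{e^{s/8}}{8}\sqrt{u/s}\;e^{-2s}\,ds\,\frac{du}{u}\leq\frac{\sqrt\pi}{4}<\frac12.
\]
Using the Poisson counts from the proof of Theorem \ref{thm:prior}, the prior mean of $e^{G/8}$ is $\int_0^\infty e^{-\alpha+\alpha a}\,d\alpha\leq2$. Markov's inequality gives $\Pi(B)\leq2e^{-nK_0/256}$.

Next let $Z_1$ consist of $k=\lceil\theta K_0\rceil$ copies of $\one_R$. By Theorem \ref{thm:prior}, we can fix $\theta\in(0,1)$ so small that $\pi_1=\Pi(ZZ^{\T}=Z_1Z_1^{\T})\geq e^{-nK_0/512}$ for all large $K_0$. The mean of $\Pi(B\mid X)$ under the prior marginal law of $X$ is $\Pi(B)$. Therefore
\[
E_{Z_1}[\Pi(B\mid X)]\leq\Pi(B)/\pi_1\leq2e^{-nK_0/512}.
\]

Finally, the covariance matrices of $Z_0$ and $Z_1$ differ only in the eigenvalue along $\one_R$. The two eigenvalues are $s_0=1+K_0n/4$ and $s_1=1+kn/4$, and $1\leq s_0/s_1\leq1/\theta$. Under $P_{Z_0}$, the log likelihood ratio $\ell=\log(dP_{Z_0}/dP_{Z_1})$ has the law of
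\[
\frac12\Big(\frac{s_0}{s_1}-1\Big)\chi^2_p-\frac p2\log\frac{s_0}{s_1}\ \leq\ \frac{\chi^2_p}{2\theta}.
\]
With $T=nK_0/1024$, we conclude that
\[
E_{Z_0}[\Pi(B\mid X)]\leq P_{Z_0}(\ell>T)+e^TE_{Z_1}[\Pi(B\mid X)]\leq\frac{p}{2\theta T}+2e^{-T}\to0.\qedhere
\]
\end{proof}

\end{document}
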